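# Fitting tree metrics from above: Hardness of hierarchical clustering with lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding the ultrametric or tree metric closest to given dissimilarity data in the $\ell_p$ norm, when no fitted distance may be smaller than the observed one. For ultrametrics, the algorithm of Ailon and Charikar respects such lower bounds and has ratio $O((\log n\log\log n)^{1/p})$. Constant ratios are known for one level with lower bounds, and (under $\ell_1$) for any number of levels without them. We show that the two features together rule out a constant ratio. Unless NP has subexponential time algorithms, neither the ultrametric problem nor the tree metric problem has a constant factor approximation, for any rational $1\le p<\infty$. This holds for complete, unweighted, metric data. Under a hypothesis on refuting random 3XOR instances, we rule out the ratio $(\log\log n)^{1/(7p)}$. Unconditionally, the Ailon–Charikar LP with lower bounds has integrality gap $\Omega(\log\log n/\log\log\log n)$. All three results come from one construction, which turns the vertex expansion of a bipartite graph into the cost of a hierarchy.

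## 1. Introduction

Let $D$ be a dissimilarity function on a set $X$ of $n$ objects. Numerical taxonomy asks for an edge-weighted tree, with $X$ among its vertices, whose path metric $T$ makes the error $\|T-D\|_p$ small. In hierarchical clustering one asks instead for an ultrametric $U$, that is, a metric with $U(x,y)\le\max\{U(x,w),U(w,y)\}$ for all $x,y,w$. A fit *dominates* $D$ if it is at least $D$ on every pair. The question in this paper is: *Can the closest dominating ultrametric, or tree metric, be approximated within a constant factor?*

Domination is natural in both settings. In phylogeny, the observed differences between two sequences undercount the mutations that separate them, so the data bound the true distances from below. In clustering, domination says that a cluster formed at height $h$ has diameter at most $h$, which is the guarantee of complete linkage. Domination is also the simplest way to put hard constraints on a fit, so hardness for it carries over to arbitrary upper and lower bounds on the distances.

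There were good reasons to expect a positive answer. Hard constraints cost only a constant factor in flat correlation clustering. Without constraints, passing from one level to a hierarchy also costs only a constant factor. We show that the answer is nevertheless negative.

### 1.1. Related Work

For ultrametrics under the $\ell_\infty$ norm, the problem is solvable in polynomial time by the work of Farach, Kannan and Warnow [10]. Ma, Wang and Zhang [14] studied dominating fits under the name *increment error* and gave an $O(n^{1/p})$ approximation for ultrametrics. Ailon and Charikar [3] introduced an LP with one metric per level and rounded it within $O((\log n\log\log n)^{1/p})$. Their rounding respects upper and lower bounds on individual distances, and to our knowledge it gives the best published ratio for the dominating ultrametric. They asked whether their LP could yield a constant ratio. For unconstrained $\ell_1$ fitting this was confirmed by Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup [8], and An, Kao, Lee and Lee [5] lowered the constant for ultrametrics to 25.7846. These two algorithms may join pairs that the LP separates completely, so they do not respect lower bounds.

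When $D$ takes two values, the dominating ultrametric problem is cluster deletion, which is APX-hard [16] and has a 2-approximation [18]. Flat correlation clustering with arbitrary hard constraints has a 3-approximation [17] (see also [12]). Reductions from one level can therefore give only small constant lower bounds, and we know of no earlier super-constant one. With arbitrary weights on the pairs, one level already contains multicut [9], which has no constant ratio under the Unique Games Conjecture [6]. In our instances every pair has weight one.

### 1.2. Our Results

Throughout, $p\ge1$ is a fixed rational number.

Our main result is that neither the closest dominating ultrametric nor the closest dominating tree metric can be approximated within any constant, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$. For each target ratio, the hard instances are metrics with a bounded number of distinct distances. We reduce from the bipartite expansion problem of Khot and Saket [13], whose theorem is the only outside hardness result we use. The construction is in Section 2, and the hardness is derived in Section 3.1.

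Next we give a rate. In Section 3.2 we show that a ratio of $(\log\log n)^{1/(7p)}$ would let us refute random 3XOR instances with $N\log N$ equations in quasi-polynomial time.

Finally, in Section 4 we show that the LP of [3] with lower bounds has integrality gap $\Omega(\log\log n/\log\log\log n)$ for the objective $\|U-D\|_p^p$. So no rounding scheme can both lose only a constant factor, as those of [5, 8] do, and preserve the variables equal to 1, as that of [3] does.

Two features of the construction have precedents. Constraints that can be met in any of many layers appear in the examples of Aharoni, Holzman and Krivelevich [2] for covers of multipartite hypergraphs. Nested time intervals are used by Chuzhoy and Naor [7] to prove $\log\log n$ lower bounds in scheduling.

## 2. From Bipartite Graphs to Hierarchies

Let $G$ be a bipartite graph with sides $A$ and $B$, and write $\Gamma(S)\subseteq A$ for the neighborhood of $S\subseteq B$. The construction has two parameters: an integer $k\ge\max\{5,p\}$, and a number $\rho\le 1/2$ such that $1/\rho$ is an integer. We call $G$ *$(k,\rho)$-spreading* if

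$$|S|\ge \frac{|B|}{4k}\quad\Longrightarrow\quad|\Gamma(S)|\ge\rho|A| .$$

We will build data that are expensive to fit when $G$ is spreading, and cheap to fit when some large set has a very small neighborhood. Set

$$L=8k,\qquad \mu=\frac{\rho}{2L},\qquad q=\frac{64kL^2}{\rho^4},\qquad M=q^L .$$

Let $\Lambda$ be a set of $|A|/\mu$ *letters* containing $A$. The letters outside $A$ are blanks. A *key* is an element of $B^k$, and a *partial key* is an element of $B^j$ with $0\le j\le k$. A *symbol* consists of one key and $L$ letters. Let $\Sigma=B^k\times\Lambda^L$ be the set of symbols, and let $\sigma=|\Sigma|\ge4^p$. The objects are strings of $M$ symbols:

$$X=\Sigma^M .$$

We write $x_{<t}$ for the prefix $(x_1,\dots,x_{t-1})$. We write $s(x,y)$ for the first position where $x$ and $y$ differ, with $s(x,x)=\infty$.

For $0\le i\le L$, divide the positions $1,\dots,M$ into consecutive intervals of length $q^i$, called *$i$-blocks*. Let $I_i(t)$ be the $i$-block containing $t$. For an $i$-block $I$ with $i\ge1$, let $x(I)$ be the $i$-th letter of the symbol of $x$ at the *last* position of $I$.

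**Definition 1** *The* trace *of $x$ at $t$ is the word $x(I_1(t)),\dots,x(I_L(t))$. A partial key $(b_1,\dots,b_j)$* matches *a word if the word has a subsequence $a_1,\dots,a_j$ with $a_r\in\Gamma(\{b_r\})$ for every $r$. Distinct objects $x,y$ with $s(x,y)=s$ are* in conflict *if the key of $y_s$ matches the trace of $x$ at $s$, or the key of $x_s$ matches the trace of $y$ at $s$.*

For $0\le t\le M$ let $h_t=\lceil\sigma^{t/p}\rceil$, and let $H=2h_M$. Since $\sigma^{1/p}\ge4$, for $t\ge1$ we have

$$h_t^p\le 2^p\sigma^t,\qquad (h_t-h_{t-1})^p\ge2^{-p}\sigma^t. \tag{1}$$

For $x\ne y$ with $s=s(x,y)$, define

$$D_0(x,y)=H-h_s,\qquad D(x,y)=\begin{cases}H-h_{s-1}&\text{if $x,y$ are in conflict,}\\ H-h_s&\text{otherwise.}\end{cases}$$

Thus $D_0$ is an ultrametric on the leaves of a complete $\sigma$-ary tree, and $D$ raises each conflicting pair by one level. The function $D$ takes at most $M+1$ values on distinct pairs. They are integers in $[H/2,H]$, so $D$ is a metric.

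The heights are chosen so that all levels carry about the same total weight. A conflict at position $t$ can be resolved by detaching a subtree at the end of any block containing $t$. Keeping a subtree detached through a long block is paid for at every position of the block, but it also serves all those positions at once.

We normalize the error as follows, summing over ordered pairs:

$$\mathrm{err}(U)=\frac1Z\sum_{x\ne y}\bigl(U(x,y)-D(x,y)\bigr)^p,\qquad Z=M\sigma^{2M+1}.$$

All probabilities in this section refer to the following experiment. Pick $t\in\{1,\dots,M\}$ and $x\in X$ uniformly and independently, then pick $y$ uniformly subject to $y_{<t}=x_{<t}$. Each possible outcome $(t,x,y)$ has probability $\sigma^t/Z$. Given $t$, each of $x$ and $y$ is uniform in $X$. The letters of its trace at $t$ are then independent, and each lies in $A$ with probability $\mu$.

**Claim 1** *Let $U\ge D$ be an ultrametric.*

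*(i) If $U\le H$, then $\mathrm{err}(U)\le2^p\Pr[s(x,y)=t\text{ and }U(x,y)>D_0(x,y)]$. The same bound holds if the error is measured from $D_0$.*

*(ii) $\Pr[U(x,y)\ge H-h_{t-1}]\le2^{p+1}\mathrm{err}(U)+\rho^2/64$.*

**Proof:** A pair with $s(x,y)=s$ has $0\le U-D\le U-D_0\le h_s$ when $U\le H$. So (i) follows from (1).

For (ii), fix an ordered pair $x\neq y$ with $s(x,y)=s$. It contributes to the probability only for $t\le s$, and only if $U(x,y)\ge H-h_{s-1}$. Its total contribution is at most $\sum_{t\le s}\sigma^t/Z\le2\sigma^s/Z$. If it contributes and is not in conflict, then $(U(x,y)-D(x,y))^p\ge2^{-p}\sigma^s$ by (1). Such pairs therefore contribute at most $2^{p+1}\mathrm{err}(U)$.

The conflicting pairs contribute at most $2\Pr[s(x,y)=t\text{ and }x,y\text{ are in conflict}]$. A conflict requires $k$ letters from $A$ in one of the two traces. So this is at most $4(L\mu)^k=4(\rho/2)^k\le\rho^2/64$, using $k\ge5$ and $\rho\le1/2$. □

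### 2.1. Graphs with a poorly expanding set

**Lemma 1** *Suppose $S^*\subseteq B$ satisfies $|S^*|\ge\beta|B|$ and $|\Gamma(S^*)|\le\gamma|A|$, where $e^{-\beta k}\le\gamma\rho$. Then some ultrametric $U\ge D$ has $\mathrm{err}(U)\le3\cdot2^p\gamma\rho$.*

**Proof:** Say that the $0$-block $\{t\}$ is *marked* for $x$ if the key of $x_t$ has no entry in $S^*$. For $i\ge1$, say that an $i$-block $I$ is marked for $x$ if $x(I)\in\Gamma(S^*)$.

Each block $I$ defines a partition of $X$. One class consists of all objects for which $I$ is unmarked, and the other objects are grouped by their first $\max I$ symbols. Let $\chi_I(x,y)$ be 1 if this partition separates $x$ and $y$, and 0 otherwise. Whether $I$ is marked depends only on the symbol at position $\max I$. Hence

$$\chi_I(x,y)=1\iff s(x,y)\le\max I\ \text{ and $I$ is marked for $x$ or for $y$.} \tag{2}$$

Define

$$U=\max\Bigl\{D_0,\ \max_I\,(H-h_{\min I-1})\,\chi_I\Bigr\}.$$

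Every function in this maximum satisfies the strong triangle inequality, so $U$ is an ultrametric. Also $D_0\le U\le H$.

To see that $U\ge D$, let $s=s(x,y)$ and suppose that the key of $y_s$ matches the trace of $x$ at $s$. If the key has no entry in $S^*$, then $\{s\}$ is marked for $y$. Otherwise the trace has a letter in $\Gamma(S^*)$, so some $I_i(s)$ is marked for $x$. In both cases $\chi_I(x,y)=1$ for a block $I$ containing $s$, and $U(x,y)\ge H-h_{s-1}$.

If $s(x,y)=t$ and $U(x,y)>D_0(x,y)$, then some block $I$ with $\min I\le t\le\max I$ is marked for $x$ or for $y$. This has probability at most $2\bigl((1-\beta)^k+L\mu\gamma\bigr)\le3\gamma\rho$. Claim 1(i) completes the proof. □

### 2.2. Spreading graphs

In this subsection $G$ is $(k,\rho)$-spreading and $U\ge D$ is an arbitrary ultrametric.

For a prefix $z\in\Sigma^{t-1}$, let $X_z$ be the set of objects that start with $z$. The relation $U(x,y)<H-h_{t-1}$ is an equivalence relation on $X_z$. Fix a largest class and call it the *core* of $z$. Write $C_t(x)$ for the core of $x_{<t}$, and put

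$$\varepsilon=\Pr[x\notin C_t(x)].$$

Two independent uniform elements of $X_z$ are equivalent with probability at most the density of the core in $X_z$. Therefore

$$\varepsilon\le\Pr[U(x,y)\ge H-h_{t-1}], \tag{3}$$

and by Claim 1(ii) it suffices to bound $\varepsilon$ from below.

The plan is to give each block a rank, which measures how close $x$ has come to a conflict inside one of its cores. Ranks are less than $k$, so in most of the $L$ layers they do not grow. On the other hand, spreading supplies many letters that would make the rank grow. When such a letter occurs and the rank does not grow, $x$ must have left a core.

**Observation 1** *For $s\le t$, the set $C_t(x)$ is either contained in $C_s(x)$ or disjoint from it.*

Indeed, the elements of $C_t(x)$ all start with $x_{<s}$, and their distances are less than $H-h_{t-1}\le H-h_{s-1}$.

**Definition 2** *Let $z\in\Sigma^{s-1}$. A key $b$ is* rich at $z$ *if the core of $z$ contains two objects whose $s$-th symbols are different and both have key $b$. Recursively, a partial key $b$ of length less than $k$ is* rich at $z$ *if the concatenation $bb'$ is rich at $z$ for at least $|B|/(4k)$ elements $b'\in B$.*

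**Claim 2** *Let $z\in\Sigma^{s-1}$.*

*(i) If $x$ is in the core of $z$, then no key (of full length $k$) that is rich at $z$ matches the trace of $x$ at $s$.*

*(ii) If the core of $z$ contains at least half of $X_z$, then the empty partial key is rich at $z$.*

**Proof:** (i) For a rich key, one of the two objects in Definition 2, say $y$, has $y_s\ne x_s$. A match would put $x$ and $y$ in conflict. Then $U(x,y)\ge H-h_{s-1}$, although both lie in the core.

(ii) Each key that is not rich occurs in at most one of the symbols that the core uses at position $s$. So the objects of the core with such keys form at most a $|\Lambda|^{-L}\le1/8$ fraction of $X_z$. It follows that at least $3/8$ of all keys are rich.

On the other hand, suppose a partial key of length $j$ is not rich. By downward induction on $j$, at most a $(k-j)/(4k)$ fraction of its completions to a key are rich. For $j=0$ this bound is $1/4$, so the empty partial key must be rich. □

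**Definition 3** *Fix $x$ and an $i$-block $I$. A* token *of $I$ is a pair $(s,b)$ such that $s\in I$, $x\in C_s(x)$, and $b$ is a partial key that is rich at $x_{<s}$ and matches the first $i$ letters of the trace of $x$ at $s$. The* rank *$r_x(I)$ is the largest length of $b$ in a token of $I$, or $-1$ if there is no token.*

**Claim 3** *(i) If $I\subseteq I'$ are blocks, then $r_x(I)\le r_x(I')\le k-1$. (ii) $\Pr[r_x(\{t\})=-1]\le2\varepsilon$.*

**Proof:** A token of $I$ is a token of $I'$, and Claim 2(i) excludes length $k$.

For (ii), condition on $t$ and on $z=x_{<t}$. If the core contains at least half of $X_z$, then by Claim 2(ii) the rank is $-1$ only when $x\notin C_t(x)$. Otherwise $x\notin C_t(x)$ has conditional probability more than $1/2$. □

A rank may depend on the whole string $x$. To use the randomness of the next letter, we need a version of it that is determined by a prefix. For $1\le i\le L$, consider the pairs $(s,b)$ such that

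- $s\in I_i(t)$ and $s<\min I_{i-1}(t)$;
- $b$ is rich at $x_{<s}$ and matches the first $i-1$ letters of the trace of $x$ at $s$;
- $C_t(x)\subseteq C_s(x)$.

Let $R_i(t)$ be the largest length of $b$ among these pairs, or $-1$ if there are none.

**Lemma 2** *Fix $i$ and $t$.*

*(i) $R_i(t)$ is a function of $x_{<t}$, and $R_i(t)\le k-1$.*

*(ii) If $x\in C_t(x)$, then $R_i(t)$ is the largest rank of an $(i-1)$-block that lies in $I_i(t)$ and precedes $I_{i-1}(t)$, or $-1$ if there is no such block.*

*(iii) If $R_i(t)\ge0$, there is a set $A_i(t)\subseteq A$, determined by $x_{<t}$ and of size at least $\rho|A|$, such that*

$$x\in C_t(x)\ \text{ and }\ x(I_i(t))\in A_i(t)\quad\Longrightarrow\quad r_x(I_i(t))\ge R_i(t)+1 .$$

**Proof:** For the positions $s$ in question, the first $i-1$ letters of the trace at $s$ sit at positions at most $\max I_{i-1}(s)<t$. Richness at $x_{<s}$ and the two cores are also determined by $x_{<t}$. Hence so is $R_i(t)$.

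If $x\in C_t(x)$, then by Observation 1 the condition $C_t(x)\subseteq C_s(x)$ is equivalent to $x\in C_s(x)$. This gives (ii). Every prefix has a nonempty core, so (ii) and Claim 3(i) give $R_i(t)\le k-1$ for all $x$.

For (iii), choose a pair $(s,b)$ attaining $R_i(t)$, by a rule that depends only on $x_{<t}$. Let $S$ be the set of $b'\in B$ such that $bb'$ is rich at $x_{<s}$. Since $b$ is rich and shorter than $k$, we have $|S|\ge|B|/(4k)$. Put $A_i(t)=\Gamma(S)$, which has the required size because $G$ is spreading.

The letter $x(I_i(t))$ is the $i$-th letter of the trace at $s$. If it is adjacent to $b'\in S$, then $bb'$ matches the first $i$ letters of that trace. If also $x\in C_t(x)\subseteq C_s(x)$, then $(s,bb')$ is a token of $I_i(t)$. □

Put $A_i(t)=\emptyset$ when $R_i(t)=-1$. For $1\le i\le L-1$ define two events, which depend on $t$ and $x$:

$$\mathcal S_i:\ \ R_i(t)=r_x(I_{i+1}(t))\ge0,\qquad\qquad \mathcal A_i:\ \ x(I_i(t))\in A_i(t).$$

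The first says that the rank *stalls* at layer $i$, and the second that the letter of layer $i$ would *advance* it. By Lemma 2(iii) and Claim 3(i),

$$\mathcal S_i\cap\mathcal A_i\ \text{ implies }\ x\notin C_t(x). \tag{4}$$

**Lemma 3** $\displaystyle\sum_{i=1}^{L-1}\Pr[\mathcal S_i]\ge(1-2\varepsilon)\frac{3L}4-\frac{Lk}{q}$.

**Proof:** Fix $x$. Call an $(i-1)$-block a *record* if its rank is nonnegative and exceeds the ranks of all earlier $(i-1)$-blocks in the same $i$-block. At most $k$ of the $q$ sub-blocks of an $i$-block are records. So the expected number of $i$ for which $I_{i-1}(t)$ is a record is at most $Lk/q$.

Suppose $r_x(\{t\})\ge0$. This has probability at least $1-2\varepsilon$ and implies $x\in C_t(x)$. The numbers $m_i=r_x(I_i(t))$, $0\le i\le L$, then form a nondecreasing sequence in $\{0,\dots,k-1\}$. Hence $m_{i-1}=m_{i+1}$ for at least $L-1-2(k-1)\ge3L/4$ indices $i\in\{1,\dots,L-1\}$.

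Take such an index, and suppose that $I_{i-1}(t)$ is not a record. Lemma 2(ii) gives $m_{i-1}\le R_i(t)\le m_i\le m_{i+1}$, so $\mathcal S_i$ holds. Taking expectations proves the lemma. □

The event $\mathcal S_i$ may depend on the letter $x(I_i(t))$. However, it does so only through the rank of $I_{i+1}(t)$, which has few possible values and is shared by $q$ sub-blocks. The next lemma shows that this dependence is negligible.

**Lemma 4** $\Pr[\mathcal S_i\cap\mathcal A_i]\ge\rho\mu\Pr[\mathcal S_i]-\sqrt{k/q}$.

**Proof:** Condition on the block $I=I_{i+1}(t)$ and on the residue of $t$ modulo $q^i$. Then $t$ is uniform over $q$ positions $t_1<\dots<t_q$, one in each of the $i$-blocks $J_1,\dots,J_q$ of $I$, and $x$ is still uniform and independent of $t$. Let $\pi_j=|A_i(t_j)|/|\Lambda|$. For $0\le r\le k-1$ put

$$Y_r=\sum_{j=1}^q\mathbf 1[R_i(t_j)=r]\,\bigl(\mathbf 1[x(J_j)\in A_i(t_j)]-\pi_j\bigr),$$

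and put $Y_{-1}=0$.

The prefix $x_{<t_j}$ determines $R_i(t_j)$, $A_i(t_j)$ and all earlier terms of the sum. The letter $x(J_j)$ sits at a position at least $t_j$, so it is uniform given this prefix. The terms are therefore martingale differences of absolute value at most 1, and $\mathbb E\,Y_r^2\le q$. For the random index $r^*=r_x(I)$ we get

$$\mathbb E\,|Y_{r^*}|\le\Bigl(\sum_{r=0}^{k-1}\mathbb E\,Y_r^2\Bigr)^{1/2}\le\sqrt{kq}.$$

Whenever $\mathcal S_i$ holds at $t_j$, we have $\pi_j\ge\rho\mu$. So for every $x$,

$$\sum_j\mathbf 1[\mathcal S_i\cap\mathcal A_i\text{ holds at }t_j]\ \ge\ \rho\mu\sum_j\mathbf 1[\mathcal S_i\text{ holds at }t_j]+Y_{r^*}.$$

Divide by $q$, take expectations, and average over the conditioning. □

**Theorem 1** *If $G$ is $(k,\rho)$-spreading, then every ultrametric $U\ge D$ has $\mathrm{err}(U)\ge2^{-p}\rho^2/64$.*

**Proof:** We first show that $\varepsilon>\rho^2/16$. Suppose not. Then $\varepsilon\le1/64$, and since $k/q\le2^{-12}$, Lemma 3 gives $\sum_i\Pr[\mathcal S_i]\ge0.72L$.

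The event $\mathcal A_i$ requires the $i$-th letter of the trace to lie in $A$, so $\Pr[\mathcal A_i\cap\mathcal A_j]\le\mu^2$ for $i\ne j$. By (4), the Bonferroni inequality and Lemma 4,

$$\begin{aligned}
\varepsilon&\ge\sum_i\Pr[\mathcal S_i\cap\mathcal A_i]-\frac{(L\mu)^2}2\\
&\ge0.72\,\rho\mu L-L\sqrt{k/q}-\frac{(L\mu)^2}{2}\\
&=\Bigl(0.36-\frac18-\frac18\Bigr)\rho^2\ >\ \frac{\rho^2}{16},
\end{aligned}$$

a contradiction.

Now (3) and Claim 1(ii) give $\rho^2/16<2^{p+1}\mathrm{err}(U)+\rho^2/64$, and the theorem follows. □

### 2.3. Dominating tree metrics

To pass to tree metrics we add a large outgroup and apply the Farris transform, the device used in [1, 8] to relate the unconstrained problems. Let $D'$ extend $D$ to $n^2$ new objects, where $n=|X|$. Each new object is at distance $H$ from every other object. Then $D'$ is again a metric.

**Lemma 5** *Let $\mathrm{OPT}$ be the least $\ell_p$ error of an ultrametric dominating $D$, and $\mathrm{OPT}'$ the least $\ell_p$ error of a tree metric dominating $D'$. Then $\mathrm{OPT}'\le\mathrm{OPT}\le3\,\mathrm{OPT}'$.*

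**Proof:** An optimal ultrametric may be truncated at $H$. Placing each new object at distance $H$ from all others then gives an ultrametric, and hence a tree metric, with no additional error.

Conversely, let $T\ge D'$ be a tree metric with error $W$. By averaging, there is a new object $o$ for which the numbers $e_x=T(o,x)-H\ge0$ satisfy $\sum_{x\in X}e_x^p\le W^p/n^2$. So $e=\max_xe_x\le Wn^{-2/p}$. For distinct $x,y\in X$ put

$$U(x,y)=T(x,y)+(e-e_x)+(e-e_y).$$

For distinct $x,y,w\in X$, the four point condition states that

$$T(x,y)+T(w,o)\le\max\{T(x,w)+T(y,o),\ T(y,w)+T(x,o)\}.$$

Subtracting $T(x,o)+T(y,o)+T(w,o)$ from both sides shows that $U$ is an ultrametric. Finally $D\le T\le U\le T+2e$ on $X$, so $\|U-D\|_p\le W+2en^{2/p}\le3W$. □

Lemma 1, Theorem 1 and Lemma 5 together give the following.

**Corollary 2** *Consider an algorithm for the closest dominating ultrametric or tree metric under $\ell_p$ whose ratio is less than*

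$$\frac1{12}\Bigl(\frac{\rho}{192\,\gamma}\Bigr)^{1/p}.$$

*Comparing the error of its output on $D$ (or $D'$) with a threshold distinguishes graphs that satisfy the hypothesis of Lemma 1 from $(k,\rho)$-spreading graphs.*

## 3. Hardness of Approximation

### 3.1. No constant ratio

We use the following theorem. In it $\beta$ is a constant, on which the polynomial bounding the running time may depend.

**Theorem 3 (Khot and Saket [13])** *Assume $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$. For any constants $\tau,\gamma>0$, no algorithm, given a constant $\beta>0$ and a bipartite graph with sides $A,B$, distinguishes the following two cases in polynomial time.*

- *YES: some $S^*\subseteq B$ with $|S^*|\ge\beta|B|$ has $|\Gamma(S^*)|\le\gamma|A|$.*
- *NO: every $S\subseteq B$ with $|S|\ge\tau\beta|B|$ has $|\Gamma(S)|\ge(1-\gamma)|A|$.*

**Theorem 4** *Assume $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$. For every rational $p\ge1$ and every constant $\alpha$, there is no polynomial time $\alpha$-approximation under the $\ell_p$ norm for the closest dominating ultrametric, or for the closest dominating tree metric. This holds even when the input is a metric with polynomially bounded integer distances.*

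**Proof:** Let $\rho=1/2$. Choose $\gamma\le1/2$ so small that the quantity in Corollary 2 exceeds $\alpha$, and that $\lambda=\ln(2/\gamma)\ge\max\{5,p\}$. Let $\tau=1/(4\lambda+4)$.

Given $\beta\le1$ and a graph as in Theorem 3, put $k=\lceil\lambda/\beta\rceil$. Then $e^{-\beta k}\le\gamma\rho$, so a YES instance satisfies the hypothesis of Lemma 1. Also $k\le(\lambda+1)/\beta$, so $1/(4k)\ge\tau\beta$ and a NO instance is $(k,\rho)$-spreading.

The numbers $k,L,q,M$ are constants. Hence $D$ and $D'$ have polynomial size and can be computed in polynomial time. By Corollary 2, an $\alpha$-approximation would contradict Theorem 3. □

The same instances show that the difficulty does not come from noise in the data.

**Corollary 5** *Under the same assumption, the following problem has no constant factor approximation: given an ultrametric $D_0$ and lower bounds on some distances, find an ultrametric $U$ that satisfies the bounds and minimizes $\|U-D_0\|_p$.*

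**Proof:** Use the lower bounds $U\ge D$. By Claim 1(i), the bound of Lemma 1 also holds for the error measured from $D_0$. So does the bound of Theorem 1, because $U-D_0\ge U-D\ge0$. □

For $p=1$, this says that hierarchical correlation clustering with weighted levels has no constant ratio once cannot-link constraints are allowed. This is so even when the input levels are nested partitions.

### 3.2. A growing ratio

Theorem 3 concerns constant parameters only. To obtain a rate we start from random instances instead, following Feige [11]. A *random 3XOR system* on $N$ variables has $\lceil N\log N\rceil$ independent equations $v_i+v_j+v_l=c\pmod 2$, with $i,j,l,c$ independent and uniform.

**Hypothesis R** *No algorithm running in time $\exp((\log N)^{O(1)})$ accepts a random 3XOR system with probability at least $1/2$ for all large $N$, while rejecting every system in which 99% of the equations can be satisfied.*

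This is a quasi-polynomial version of the hypotheses of Feige [11] and Alekhnovich [4], at slightly higher density. The known strong refutation algorithms take time $\exp(N^{1-o(1)})$ at this density [15].

**Theorem 6** *Under Hypothesis R, neither problem in Theorem 4 has a polynomial time $(\log\log n)^{1/(7p)}$-approximation.*

**Proof:** Let $A_0$ be the set of $2N$ pairs (variable, value). For each equation, list the four triples in $A_0^3$ that give its three variables values summing to $c$. Let $B_0$ be the multiset of all these triples. For an integer $m$, let $A=A_0^m$ and $B=B_0^m$. An element of $B$ is an $m\times3$ array over $A_0$, and we join it to its three columns. Put

$$\gamma=2^{-m},\qquad\beta=(0.99/4)^m,\qquad k=\lceil2m/\beta\rceil,\qquad\rho=1/\lceil(8k)^{1/3}\rceil .$$

Take $m$ as large as possible subject to $k\le(\log\log N)^{0.95}$, so that $k=\Theta((\log\log N)^{0.95})$. Since $\log_2(4/0.99)<2.015$, for large $N$ we have $2^m\ge k^{0.495}$. Hence

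$$\rho/\gamma\ge k^{0.16}\ge(\log\log N)^{0.15}. \tag{5}$$

Suppose an assignment satisfies 99% of the equations. It selects half of $A_0$, and at least a $0.99/4$ fraction of the triples lie within this half. Let $S^*$ consist of the arrays all of whose rows do so. Then $|S^*|\ge\beta|B|$, $|\Gamma(S^*)|\le\gamma|A|$, and $e^{-\beta k}\le\gamma^2\le\gamma\rho$. So Lemma 1 applies.

Now suppose the system is random, and let $\xi=2/\sqrt{\log N}$. Fix $F_1,F_2,F_3\subseteq A_0$. The fraction of $B_0$ lying in $F_1\times F_2\times F_3$ is an average of at least $N\log N$ independent variables in $[0,1]$. Its mean is the product of the three densities. By Hoeffding's inequality, it deviates by more than $\xi$ with probability at most $2e^{-8N}$. There are $2^{6N}$ choices of the three sets, so with probability $1-o(1)$ none of them deviates. Assume this is the case.

Let $C\subseteq A$, and consider the event that all three columns of a random array in $B$ lie in $C$. Replace the rows one at a time by uniform elements of $A_0^3$. With the other rows fixed, the event has the form $F_1\times F_2\times F_3$ in the row being replaced. So each step changes its probability by at most $\xi$, and the original probability is at most $(|C|/|A|)^3+m\xi$. Taking $C=\Gamma(S)$, we see that $|\Gamma(S)|<\rho|A|$ implies

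$$|S|/|B|<\rho^3+m\xi\le1/(4k)$$

for large $N$. Thus the graph is $(k,\rho)$-spreading.

Finally, $M=2^{O(k\log k)}\le\log N$ and $\sigma=N^{O(mk)}$. So $D$ and $D'$ have $n\le\exp(\log^3N)$ objects, and $\log\log n\le3\log\log N$. By (5), and since $0.15>1/7$, the ratio $(\log\log n)^{1/(7p)}$ is below the bound of Corollary 2 for large $N$. An algorithm with this ratio would contradict Hypothesis R. □

## 4. The Linear Programming Relaxation

We write the LP of [3] for our instances, numbering the levels from the root. For $1\le t\le M$, the variable $d^t(x,y)\in[0,1]$ relaxes the indicator of $U(x,y)\ge H-h_{t-1}$. The constraints are

$$\begin{aligned}
d^t(x,y)&\le d^t(x,w)+d^t(w,y), &&(6)\\
d^t(x,y)&\le d^{t+1}(x,y), &&(7)\\
d^t(x,y)&=1\quad\text{if }D(x,y)\ge H-h_{t-1}. &&(8)
\end{aligned}$$

Constraint (8) expresses domination. With our normalization, the objective is

$$\frac1Z\sum_{x\ne y}\sum_{t=1}^Md^t(x,y)\Bigl[\bigl(H-h_{t-1}-D(x,y)\bigr)_+^p-\bigl(H-h_t-D(x,y)\bigr)_+^p\Bigr].$$

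An integer solution describes an ultrametric $U\ge D$, and its value is $\mathrm{err}(U)$.

**Theorem 7** *For every fixed $p\ge1$ there are instances with arbitrarily large $n$ on which this LP has integrality gap $\Omega(\log\log n/\log\log\log n)$. In terms of the number of levels, the gap is $\Omega(\log M/\log\log M)$.*

**Proof:** Let $G$ be a single edge, with $A=\{a\}$, and let $\rho=1/2$. This graph is $(k,\rho)$-spreading for every $k$. By Theorem 1, every integer solution has value at least $2^{-p}/256$.

For $i\ge1$, mark an $i$-block $I$ for $x$ when $x(I)=a$, and define $\chi_I$ by (2). Put

$$d^t(x,y)=\min\Bigl\{1,\ \mathbf 1[s(x,y)<t]+\frac1k\sum_{i=1}^L\chi_{I_i(t)}(x,y)\Bigr\}.$$

This is a truncated sum of pseudometrics, so (6) holds.

For (7), if $s(x,y)\le t$ then $d^{t+1}(x,y)=1$. If $s(x,y)>t$, then $\chi_{I_i(t)}(x,y)=1$ forces $\max I_i(t)\ge t+1$. In that case $I_i(t)=I_i(t+1)$, so the same term occurs in $d^{t+1}$.

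Constraint (8) applies when $s(x,y)<t$, where it is immediate, and when $s(x,y)=t$ and the pair is in conflict. In the second case one of the two traces contains $a$ at least $k$ times, so at least $k$ terms of the sum equal 1.

Consider a pair with $s(x,y)=s$. Its coefficients in the objective vanish for $t>s$, and they add up to at most $h_s^p\le2^p\sigma^s$. By (7), the value of the solution is at most

$$2^p\,\mathbb E\bigl[d^t(x,y)\,\mathbf 1[s(x,y)=t]\bigr]\le2^p\cdot\frac{2L\mu}k=\frac{2^p}{2k}.$$

The gap is therefore at least $k/(128\cdot4^p)$. Here $\sigma=(4L)^L$ and $n=\sigma^M$, so both $\log M$ and $\log\log n$ are $\Theta(k\log k)$. □

## 5. Conclusion

Lower bounds on distances make a hierarchy harder to approximate than any single clustering, even on complete and unweighted data. Our results do not determine the best ratio, and they do not apply to unconstrained fitting, since the lower bound relies on every conflict being resolved. It would be interesting to prove Theorem 4 assuming only $\mathrm P\ne\mathrm{NP}$; by Corollary 2 it is enough to show that the problem in Theorem 3 is NP-hard. A version of Theorem 3 with $\beta\ge\gamma^{O(1)}$, for slowly decreasing $\gamma$ and $\tau$, would give a rate like that of Theorem 6 under a worst-case assumption. We also do not know whether dominating tree metrics are harder to approximate than dominating ultrametrics.
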